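# The Price of Many Arms in the Restless Hidden Markov Bandit with Linear Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yemini, Leshem and Somekh-Baruch bounded the regret of the restless hidden Markov bandit with linear rewards by a quantity that multiplies the number of arms $B$, the number of states $S$ and the size of the reward supports. We determine how much of this product is unavoidable in the worst case. For every action set and all symmetric supports, we prove a lower bound of $\sqrt{\Gamma T}$, up to a polylogarithm of the dimension $N$, where $\Gamma$ is the sum of the squared widths of the supports. An algorithm attains this rate, apart from an additive cost of learning the Markov chain. The logarithmic loss cannot be removed: on the cube, the minimax regret has exact order $\sqrt{SNT}\,(1+\sqrt B/(\log N)^{1/4})$. Symmetry cannot be removed either. We construct side information whose minimax regret has exact order $\sqrt{ST(q^2+qB)}$, so that each further arm is quadratically cheaper than the first.

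## I. Introduction

### A. Preliminaries

We study the model of Yemini, Leshem and Somekh-Baruch [1]. In round $t$, a decision maker selects an arm $b_t$ and an action $a_t\in\mathcal A\subset\mathbb R^N$, and earns $\langle a_t,\theta_t\rangle$. The random vector $\theta_t$ lies in a known finite set $\Theta_{b_t,s_t}$, where $(s_t)$ is a hidden Markov chain shared by all arms. In the cognitive radio application of [1], an arm is a channel and an action allocates resources to its sub-bands.

It is shown in [1] that a slight perturbation of the action reveals the hidden state. The regret on a fixed instance is then logarithmic, with leading term

$$
C_\Theta\,B\,S\,T_MT_S\,r_{\max}\,\Delta^{-2}\log T. \tag{1}
$$

Here $C_\Theta=\max_{b,s}|\Theta_{b,s}|$, the parameters $T_M,T_S$ depend on the chain, $r_{\max}$ is the reward range, and $\Delta$ is the stability radius of the optimal policy. No lower bound is given there.

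The product $C_\Theta BS$ charges for learning every arm in every state. To reject an arm, however, one only needs its *value*, the expected reward of its best action. This single number may be much easier to estimate than the action itself. We ask whether every arm must nevertheless be paid for in full. Since $\Delta$ can conceal a dependence on the action set, we use the minimax regret.

### B. Discussion

Restless bandits with general dynamics are treated in [2], and bandits driven by a common hidden chain in [3]. Neither model has a high-dimensional action inside an arm.

The closest result is due to Chen, He and Zhang [4]. Their actions form groups of sizes $m_1,\dots,m_B$, and playing an action reveals the losses of its whole group. They prove that the minimax regret has order $\sqrt{T\sum_b\log(m_b+1)}$. For one state, bounded rewards and a polytope with vertex set $V$, this gives the upper bound $\sqrt{BT\log|V|}$, which is $\sqrt{BNT}$ on the cube. Their lower bound allows arbitrary losses within a group, so it concerns the simplex. It is sharp there, whereas our bound for general action sets loses logarithmic factors.

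Upper confidence bounds that combine several learners appear in [5], [6], and our Algorithm 1 belongs to this family. We avoid factors of $\log T$ by an idea from MOSS [7]. Algorithm 2 discards nearly optimal arms in the spirit of median elimination [8].

Values can be estimated faster than policies can be learned in some linear contextual bandits [9]; see [10] for limitations. Fast estimation of value gaps is used to reduce regret in [11]. For the $\ell_1$ norm, the logarithmic advantage over the plug-in estimator is well known [12]–[15]. We borrow moment-matching priors and trigonometric debiasing from that literature, especially from Lepski, Nemirovski and Spokoiny [12]. The width defined below is a type-2 constant from Banach space theory [16].

*Contributions:* Theorem 1 gives a lower bound for each action set and each collection of symmetric supports, together with a nearly matching algorithm. Theorem 2 determines the minimax regret on the cube, the main example of [1], up to universal constants. It is strictly smaller in order than the bound obtained from [4]. Theorem 3 gives asymmetric side information for which the saving is polynomial. The last two rates follow one rule: the cost of many arms is governed by the geometric mean of the difficulty of learning an action and the difficulty of estimating a value.

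## II. Model Formulation

The action set $\mathcal A\subset\mathbb R^N$ is compact and convex, has nonempty interior, and contains $0$. For each arm $b$, the finite sets $\Theta_{b,1},\dots,\Theta_{b,S}$ are disjoint, and their union is $\Theta_b$. These sets and $\mathcal A$ form the *side information*.

An instance consists of an irreducible aperiodic transition matrix $P$ and distributions $Q_{b,s}$ on $\Theta_{b,s}$, with means $\mu_{b,s}$. The state $s_0$ has the stationary distribution and is disclosed; hiding it would cost one round. After $(b_t,a_t)$ is chosen, $s_t$ is drawn from $P(s_{t-1},\cdot)$ and $\theta_t$ from $Q_{b_t,s_t}$. Put

$$
h(x)=\max_{a\in\mathcal A}\langle a,x\rangle,\qquad \|x\|=\max\{h(x),h(-x)\},
$$

$$
\bar\mu_b(s)=\sum_{s'}P(s,s')\mu_{b,s'},\qquad v^*(s)=\max_b h(\bar\mu_b(s)).
$$

**Definition 1 (Minimax Regret).** The expected regret is

$$
R(T)=\mathbb E\sum_{t=1}^T\big[v^*(s_{t-1})-\langle a_t,\bar\mu_{b_t}(s_{t-1})\rangle\big].
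$$

By stationarity, this agrees with the definition in [1]. The minimax regret $R^*(T)$ is the infimum, over algorithms that know $T$ and the side information, of the supremum of $R(T)$ over instances.

**Definition 2 (Radius and Width).** For a finite set $\Theta$, let $r(\Theta)=\max_{x\in\Theta}\|x\|$ and

$$
w(\Theta)=\sup\Big\{\mathbb E\Big\|\sum_{i=1}^k\varepsilon_ic_ix_i\Big\|:\ k\ge1,\ x_i\in\Theta,\ \sum_ic_i^2\le1\Big\},
$$

where the $\varepsilon_i$ are independent uniform signs. We call $\Theta$ *symmetric* if $\Theta=-\Theta\ne\{0\}$.

The triangle inequality, John's theorem and the sub-Gaussian maximal inequality give

$$
r\le w\le r\min\big\{\sqrt{|\Theta|},\ \sqrt N,\ \sqrt{2\log(2|V|)}\big\},
$$

where the last bound applies when $\mathcal A$ is a polytope with vertex set $V$.

We use the recovery scheme of [1] throughout. An action drawn uniformly from a small neighborhood of $a_t$ in $\mathcal A$ almost surely gives different rewards to all vectors of $\Theta_{b_t}$. Its cost is arbitrarily small. Thus $R^*(T)$ is unchanged if $\theta_t$ and $s_t$ are revealed after round $t$, and we assume that they are.

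*Notation:* The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. We write $x_+=\max\{x,0\}$. A dyadic number is one of $1,2,4,\dots$. The *dilates* of $\Theta$ are the supports $\Theta_{b,s}=(1-\frac{s-1}{2S})\Theta$. The standard probabilistic inequalities that we use can be found in [16], [17].

## III. Upper Confidence Bounds and the Minimax Regret

### A. The Motivation for the Algorithms

Suppose that $n$ samples determine an arm's best action up to a loss $w/\sqrt n$, and its value up to an error $\kappa/\sqrt n$. Examining $B$ arms costs about $Bw\sqrt n$, and retaining the wrong arm costs about $T\kappa/\sqrt n$. Balancing the two suggests regret $\sqrt{w\kappa BT}$. We will prove that this is the correct cost of many arms in the following two setups.

**Setup 1.** The action set is $[0,1]^N$, with $N\ge8$, and all supports lie in the unit $\ell_1$ ball. Up to a factor of two, this is the requirement that rewards be bounded by one.

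**Setup 2.** Let $q\ge2$ be an even integer, $d=q^6$ and $N=d+1$. Number the coordinates $0,\dots,d$, and put $\bar e=d^{-1}\sum_{i=1}^de_i$. The actions obey a peak constraint and a power constraint:

$$
\mathcal A=[-1,1]\times\{a\in[-1,1]^d:\|a\|_2\le q\}.
$$

The supports are the dilates of $\{\pm e_0\}\cup\{e_i-\bar e:1\le i\le d\}$.

We have $w(\Theta_b)\le\sqrt N$ in Setup 1 and $w(\Theta_b)\le q+1$ in Setup 2. In both, $r(\Theta_b)\le2$.

### B. Estimation of Means and Values

**Lemma 1.** *Let $\Theta$ have radius $r$ and width $w$.*

*(a) Let $Z=\sum_i\xi_ix_i$, with $x_i\in\Theta$ and independent symmetric $\xi_i$, and put $\sigma^2=\sum_i\mathbb E\xi_i^2$. Then $\mathbb E\|Z\|\le w\sigma$ and $\operatorname{Var}h(Z)\le r^2\sigma^2$.*

*(b) Let $Y_n=\|\hat\mu_n-\mu\|$ be the error of the mean of $n$ independent samples from a distribution on $\Theta$. Then $\mathbb E(Y_n-2w/\sqrt n)_+^4\le Cr^4/n^2$. In particular, $\mathbb EY_n^4\le Cw^4/n^2$.*

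*(c) For $\lambda>0$ and $n_*=w^2/\lambda^2$,*

$$
\sum_{n\ge1}\mathbb E(Y_n-\lambda)_+\le \frac{Cw^2}{\lambda},\qquad
\mathbb E\sup_{n\ge1}\big(Y_n-\lambda(n_*/n)^{3/4}\big)_+\le C\lambda .
$$

We say that the side information has *value accuracy* $(\kappa,n_0)$ if, for every $b$ and $n\ge n_0$, some estimator $\hat v_n$ based on $n$ samples satisfies

$$
\mathbb E|\hat v_n-h(\mu)|^4\le\kappa^4/n^2
$$

for every distribution on $\Theta_b$, where $\mu$ is its mean.

**Lemma 2.** *Setup 1 has value accuracy $(C\sqrt{N/\log N},\,CN\log^3N)$. Setup 2 has value accuracy $(C,\,Cd^2)$.*

The appendices prove both lemmas.

**Algorithm 1.** Write $w_{b,s}$ and $r_{b,s}$ for the width and radius of $\Theta_{b,s}$. Set

$$
\Gamma=\sum_{b,s}w_{b,s}^2,\qquad \lambda=\sqrt{\Gamma/T}.
$$

If the pair $(b,s)$ has occurred $n$ times, let $\hat\mu_{b,s}$ be its sample mean and let

$$
\beta_{b,s}(n)=\min\Big\{2r_{b,s},\ \lambda\big(w_{b,s}^2/(\lambda^2n)\big)^{3/4}\Big\}.
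$$

For $n=0$, use $\hat\mu_{b,s}=0$ and $\beta_{b,s}=2r_{b,s}$. Let $\hat P$ be the empirical transition matrix, with uniform rows at unvisited states. Play a pair $(b,a)$ that maximizes

$$
\sum_s\hat P(s_{t-1},s)\big(\langle a,\hat\mu_{b,s}\rangle+\beta_{b,s}\big).
$$

**Algorithm 2.** The inputs are a value accuracy $(\kappa,n_0)$ and a number $w\ge\max_bw(\Theta_b)$, with $\max_br(\Theta_b)\le\kappa\le w$. Let $n_*$ be the least dyadic number that is at least $\kappa T/(wSB)$, and put $\lambda=\kappa/\sqrt{n_*}$.

Run a separate copy of the following rule for each value of the previous state. An unplayed arm has index $+\infty$. An arm whose sample count lies in $[k,2k)$, with $k$ dyadic, has the following index, computed from its first $k$ samples:

$$
I(k)=\begin{cases}h(\hat\mu_k)+\lambda(n_*/k)^{3/4},&k<n_*,\\[2pt] \hat v_k-\lambda(n_*/k)^{1/8},&k\ge n_*.\end{cases}
$$

Play the arm of largest index, breaking ties in a fixed order, with an action that maximizes $\langle a,\hat\mu_k\rangle$ (any action on a first pull).

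The bonus in Algorithm 2 first falls and then rises. The rise makes the algorithm settle on one arm, so that it does not learn the actions of many equally good arms.

### C. Main Theorems

**Theorem 1.** *Let $r=\max_{b,s}r_{b,s}$ and $L=\log(2+\min\{N,C_\Theta\})$. For all side information and all $T$, Algorithm 1 has regret at most*

$$
C\sqrt{\Gamma T}+CrS\sqrt T.
$$

*The second term is absent if $P$ is known. If every support is symmetric, then for all sufficiently large $T$,*

$$
R^*(T)\ge \frac{c\sqrt{\Gamma T}}{L^{5/2}} .
$$

*The lower bound holds with a known transition matrix that does not depend on $T$.*

The second term of the upper bound is dominated by the first when, for example, $B\ge S$ and the radii are comparable. For symmetric supports, the product structure of (1) is therefore necessary in the worst case. The factor $C_\Theta$ is replaced by $(w/r)^2$, and $T_M,T_S$ play no role.

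**Theorem 2.** *Let $T\ge CSBN\log^4N$. The supremum of $R^*(T)$ over the side information in Setup 1 has order*

$$
\sqrt{SNT}\left(1+\frac{\sqrt B}{(\log N)^{1/4}}\right).
$$

*The lower bound is attained by symmetric supports with at most $N$ vectors each.*

**Theorem 3.** *In Setup 2, if $T\ge CSBq^{13}$, then*

$$
R^*(T)\asymp\sqrt{ST(q^2+qB)} .
$$

With one arm, the rate in Theorem 3 is $q\sqrt{ST}$. With $B\ge q$ arms, it is smaller than $\sqrt B$ times this quantity by a factor of order $\sqrt q\asymp N^{1/12}$.

## IV. Proof of the Lower Bounds

We construct priors that hide an arm's best action, and priors that hide its value. We then combine arms, and finally states.

The constructions use the *sign experiment* with parameter $u\in[-1,1]^K$. It draws a uniform index $I\in\{1,\dots,K\}$ and a sign $\sigma$ with conditional mean $u_I$. If $x_1,\dots,x_K$ lie in a symmetric set $\Theta$, then $\sigma x_I$ takes values in $\Theta$ and has mean

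$$
\mu(u)=\frac1K\sum_{i=1}^Ku_ix_i .
$$

**Lemma 3.** *Consider $n$ samples $(I,\sigma)$ from the sign experiment.*

*(a) Let $u_i=\alpha\varepsilon_i$, with $0<\alpha<1$. Given the indices, the posterior means $\bar\varepsilon_i$ of the $\varepsilon_i$ are independent and symmetric. Moreover, $\mathbb E\bar\varepsilon_i^2\le2n\alpha^2/K$.*

*(b) Let two laws on $[-\alpha,\alpha]\subseteq[-1,1]$ have the same first $m$ moments, and let $n\alpha^2/K\le m/(4e)$. Draw the $u_i$ independently from one law or from the other. The resulting laws of the samples are within total variation distance $K2^{-m}$.*

*(c) For $K=1$, the parameters $u=0$ and $u=\alpha\le1/(8\sqrt n)$ give laws within total variation distance $1/8$.*

*Proof.* Let $n_i$ be the number of occurrences of index $i$, and let $D_i$ be the sum of the corresponding signs.

For (a), we have $\bar\varepsilon_i=\tanh(D_i\operatorname{artanh}\alpha)$, so $|\bar\varepsilon_i|\le\min\{1,\alpha|D_i|\}$. Given $n_i$, its second moment is at most $\min\{1,y+y^2\}\le2y$, where $y=n_i\alpha^2$. Now average over $n_i$.

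For (b), the signs at index $i$ have density $\sum_A\mathbb E[u_i^{|A|}]\prod_{j\in A}\sigma_j$ with respect to uniform signs. By Parseval's identity, their two laws are within total variation distance $\big(\sum_{j>m}\binom{n_i}j\alpha^{2j}\big)^{1/2}$. Given the indices, the $K$ blocks of signs are independent. Since $\mathbb E\binom{n_i}j\le(n/K)^j/j!$, the total distance is at most

$$
K\Big(\sum_{j>m}\frac{(n\alpha^2/K)^j}{j!}\Big)^{1/2}\le K\Big(\sum_{j>m}4^{-j}\Big)^{1/2}\le K2^{-m}.
$$

For (c), the distance is at most $\frac12\sqrt{(1+\alpha^2)^n-1}\le1/8$. ∎

### A. Regret Caused by an Unknown Action

Fix a prior on the distribution of an arm, and let $\mathcal F_\ell$ be generated by its first $\ell$ samples. The smallest conditional expected loss of an action is

$$
\Lambda_\ell=\mathbb E[h(\mu)\mid\mathcal F_\ell]-h(\mathbb E[\mu\mid\mathcal F_\ell])\ge0 .
$$

We call the prior *$(n,g)$-opaque* if $\mathbb E(g-\Lambda_\ell)_+\le g/4$ for all $\ell\le n$.

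Lemma 3(a) gives a criterion. Take $u=\alpha\varepsilon$ with $\alpha=\sqrt{K/(32n)}<1$. Suppose that a sample determines $(I,\sigma)$, and that $\mu=A\varepsilon$ for a linear map $A$ such that

$$
h(Ay)\le g\|y\|_2/\sqrt K\ \text{ for all }y,\quad\text{with equality on }\{\pm1\}^K. \tag{2}
$$

Then $g-\Lambda_\ell=h(A\bar\varepsilon)\ge0$ has expectation at most $g\sqrt{2n\alpha^2/K}=g/4$. Thus the prior is $(n,g)$-opaque, and its value $h(\mu)$ is constant.

For a general symmetric $\Theta$, define

$$
\phi(k)=k^{-1/2}\max_{x_1,\dots,x_k\in\Theta}\mathbb Eh\Big(\sum_{i=1}^k\varepsilon_ix_i\Big)\in[0,w].
$$

**Lemma 4.** *Let $D$ be dyadic with $D\ge\min\{|\Theta|,N^2+1\}$, and put $\eta=1/(32\log_2(2D))$. Then $\phi(2D)\ge w/16$. If $\eta w\ge100r$, then some even $K\le2D$ satisfies*

$$
\phi(K)\ge w/32,\qquad \phi(K)-\phi(K/2)\ge\eta w. \tag{3}
$$

*Proof.* Take a sum that nearly attains $w$, with $\sum c_i^2=1$, and replace its signs by standard Gaussians $g_i$. The expected norm is at least $\sqrt{2/\pi}$ times what it was.

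By Carathéodory's theorem, the covariance of this sum is a convex combination of at most $D$ matrices $xx^\top$ with $x\in\Theta$. Round the weights up to multiples of $1/D$, and add further terms until the weights sum to $2$. Increasing the covariance increases the expected norm. Since $1/\sqrt\pi>0.55$, we obtain $x_1,\dots,x_{2D}\in\Theta$ with

$$
\mathbb E\Big\|\sum_ig_ix_i\Big\|\ge0.55\,w\sqrt{2D}.
$$

Split each $g_i$ according to whether $|g_i|>3$. Since $\mathbb E[g_i^2;|g_i|>3]<0.03$, the large parts contribute at most $0.175\,w\sqrt{2D}$, by Lemma 1(a). By the contraction principle, the bounded parts contribute at most $3\mathbb E\|\sum_i\varepsilon_ix_i\|$. Hence $\mathbb E\|\sum_i\varepsilon_ix_i\|\ge w\sqrt{2D}/8$. The first claim follows from $\|z\|\le h(z)+h(-z)$.

If $\eta w\ge100r$, then $\phi(1)\le r\le w/32$. Start at the last dyadic $k\le2D$ with $\phi(k)\le w/32$. Over the remaining doublings, of which there are at most $\log_2(2D)$, the function $\phi$ gains at least $w/32$. One of these doublings satisfies (3). ∎

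Take $K=2D$, vectors that attain $\phi(K)$, and $u=\alpha\varepsilon$ with $\alpha=\sqrt{K/T}/50<1$. Revealing $(I,\sigma)$ can only decrease $\mathbb E\Lambda_\ell$. Lemmas 1(a), 3(a) and 4 therefore give, for $\ell\le T$,

$$
\mathbb E\Lambda_\ell\ge\frac\alpha K\Big(\frac{w\sqrt K}{16}-w\sqrt{2T\alpha^2}\Big)\ge\frac{cw}{\sqrt T}. \tag{4}
$$

### B. Regret Caused by an Unknown Value

Two priors $\Pi_0,\Pi_1$ on the distribution of an arm form an *$(n,v,\Delta)$-pair* if:

- $h(\mu)\le v-\Delta$ almost surely under $\Pi_0$;
- $h(\mu)\ge v$ almost surely under $\Pi_1$;
- the two laws of the first $n$ samples are within total variation distance $1/8$.

The next lemma is the main step in Theorem 1. At a scale satisfying (3), dense random signs have a larger value than half as many signs with the same total variance. We add rare large coefficients that equalize many moments. The width guarantees that these coefficients barely change either value.

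**Lemma 5.** *Let $\Theta$ be symmetric, let $K\ge2$ be even, and let $0<\eta\le1$. Assume either (3) or $\eta w<100r$. If*

$$
0<v\le\frac{c\,\eta w}{\sqrt K\log K},\qquad n\le\frac{c\,\eta^2w^2}{v^2\log K},
$$

*then there is an $(n,v,\eta v/2)$-pair. Under both priors, $\|\mu\|\le Crv\sqrt K\log K/(\eta w)$.*

*Proof.* If $\eta w<100r$, choose $x\in\Theta$ with $h(x)=r$. Use the distributions on $\{\pm x\}$ with means $0$ and $(v/r)x$, and apply Lemma 3(c). From now on, assume (3) and $\eta w\ge100r$.

*Step 1: matching the moments.* Put

$$
m=\lceil\log_2(100K)\rceil,\qquad\delta=\eta^2/128,\qquad U=1+2m^2/\delta .
$$

Markov's inequality for polynomials states that $\max_{[1,U]}|f'|\le\frac{2m^2}{U-1}\max_{[1,U]}|f|$ when $\deg f\le m$. On such polynomials, the functional $f\mapsto f(1)-f(2)$ therefore has norm at most $\delta$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\rho$ on $[1,U]$ of total mass $|\rho|\le\delta$.

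Write $\rho(dy)/y=\nu_0(dy)-\nu_1(dy)$ for the Jordan decomposition. Then $\int d\nu_j\le\int y\,d\nu_j\le\delta$ for $j=0,1$.

Let $X_1$ be a uniform sign. Let $X_0$ equal $0$ with probability $1/2$, and $\pm\sqrt2$ with probability $1/4$ each. Taking $f(y)=y^{k-1}$ gives

$$
\mathbb EX_1^{2k}+\int y^k\,d\nu_1=\mathbb EX_0^{2k}+\int y^k\,d\nu_0,\qquad1\le k\le m. \tag{5}
$$

Let $\zeta_j$ be an independent symmetric variable whose square has law $\frac{1-\delta}\delta\nu_j$, with the remaining mass at $0$. Thus $\mathbb E\zeta_j^2\le1$. Let $\xi^{(j)}$ equal $X_j$ with probability $1-\delta$, and $\zeta_j$ otherwise.

By (5) and symmetry, $\xi^{(0)}$ and $\xi^{(1)}$ have the same first $m$ moments. They are bounded by $\sqrt U$ and have second moment at most $1$. The difference $\xi^{(j)}-X_j$ is symmetric and has second moment at most $2\delta=(\eta/8)^2$.

*Step 2: separating the values.* Let $x_1,\dots,x_K$ attain $\phi(K)$, and put $F(\xi)=K^{-1/2}h(\sum_i\xi_ix_i)$. With independent coordinates distributed as $X_1$, we have $\mathbb EF=\phi(K)$.

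With coordinates distributed as $X_0$, the number $J$ of nonzero coordinates satisfies $\mathbb E|J-K/2|\le\sqrt K/2$. Adding or removing a term $\pm x_i$ changes $h$ by at most $r$. Hence $\mathbb EF\le\phi(K/2)+r$.

By Lemma 1(a), replacing $X_j$ by $\xi^{(j)}$ changes these expectations by at most $\eta w/8$, and leaves $\operatorname{Var}F\le r^2$. Put $v_0=\phi(K)-\eta w/4$, which lies in $[w/50,w]$ by (3). Chebyshev's inequality at distance $10r$ shows that each of the events

$$
\{F\ge v_0\}\ \text{ for }j=1,\qquad\{F\le v_0-\eta w/2\}\ \text{ for }j=0 \tag{6}
$$

has probability at least $0.99$.

*Step 3: scaling.* Set $u=(v\sqrt K/v_0)\xi$, so that $h(\mu(u))=vF/v_0$. Let $\Pi_j$ be the resulting prior, conditioned on its event in (6). The required inequalities for the values follow from $v_0\le w$.

Every $|u_i|$ is at most $\alpha=Cv\sqrt K\,m/(\eta w)$, and $\|\mu\|\le r\alpha$. The hypotheses on $v$ and $n$ give $\alpha\le1$ and $n\alpha^2/K\le m/(4e)$. By Lemma 3(b), the total variation distance before conditioning is at most $0.01$. Conditioning adds at most $0.02$. ∎

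### C. Regret Caused by Comparing Arms

**Proposition 1.** *Let $S=1$. In each of the following cases, there is a prior under which every algorithm has at least the stated expected regret in $T$ rounds.*

*(a) One arm has a prior with $\mathbb E\Lambda_\ell\ge g$ for all $\ell<T$, and the other arms can be given mean zero. The bound is $gT$.*

*(b) Each arm $b$ has an $(n_b,v,\Delta)$-pair, with $n_b\le T/2$ and $\sum_bn_b\ge4T$. The bound is $\Delta T/4$.*

*(c) Each arm has an $(n,v,\Delta)$-pair with $n\le T/2$, whose prior $\Pi_0$ is $(n,g)$-opaque. The bound is $c\min\{Bng,\Delta T\}$.*

*Proof.* For (a), disclose a sample of the distinguished arm in every round. Playing another arm has the same expected reward as playing the action $0$. Round $\ell+1$ therefore costs at least $\mathbb E\Lambda_\ell$.

For the other parts, let $\mathbb P_0$ draw all arms independently from their priors $\Pi_0$. Let $\mathbb P_b$ instead use $\Pi_1$ for arm $b$. Write $\mathcal N_b$ for the number of pulls of $b$. The event $\{\mathcal N_b>n_b\}$ depends on arm $b$ only through its first $n_b$ samples. Hence

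$$
\mathbb P_b(\mathcal N_b>n_b)\le\mathbb P_0(\mathcal N_b>n_b)+1/8. \tag{7}
$$

Under $\mathbb P_b$, the complementary event entails regret at least $\Delta T/2$.

For (b), use $\mathbb P_b$ with probability proportional to $n_b$. Since $\sum_bn_b\mathbb P_0(\mathcal N_b>n_b)\le T$, the weighted average of the right side of (7) is at most $3/8$. This gives the bound.

For (c), use $\mathbb P_0$ with probability $1/2$, and a uniformly chosen $\mathbb P_b$ otherwise. If the average of $\mathbb P_0(\mathcal N_b>n)$ over $b$ is less than $1/2$, then (7) gives regret $c\Delta T$.

Otherwise, work under $\mathbb P_0$. The posterior of each arm depends only on its own samples. For $\ell<n$, pull number $\ell+1$ of arm $b$ therefore contributes at least

$$
\mathbb E_0[\Lambda_\ell;\mathcal N_b>\ell]\ge g\,\mathbb P_0(\mathcal N_b>n)-g/4 .
$$

The sum over $b$ and $\ell$ is at least $Bng/4$. ∎

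### D. Regret Caused by the Number of States

**Proposition 2.** *Let $p$ be a positive probability vector, and put $T_s=\lceil p_sT/2\rceil$. Suppose that, for each $s$, the one-state problem with supports $(\Theta_{b,s})_b$ has a prior that forces regret $\gamma T_s$ in $T_s$ rounds. Suppose that all means under these priors have norm at most $M$. If $T\min_sp_s\ge256M/\gamma$, then $R^*(T)\ge\gamma T/8$.*

*Proof.* Draw the distributions for different states independently from their priors. Use the known matrix

$$
P(s,s')=(1-\delta)\mathbf 1\{s=s'\}+\delta p_{s'},\qquad\delta=\gamma/(16M)\le1/8 .
$$

Then $\|\bar\mu_b(s)-\mu_{b,s}\|\le2\delta M=\gamma/8$. By stationarity,

$$
R(T)\ge\mathbb E\sum_t\Big[\max_bh(\mu_{b,s_t})-\langle a_t,\mu_{b_t,s_t}\rangle\Big]-\gamma T/8 .
$$

Every summand is nonnegative. The number of visits to $s$ has mean $p_sT$ and variance at most $2p_sT/\delta$. By Chebyshev's inequality, it reaches $T_s$ with probability at least $1/2$.

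Condition on the state sequence, and on all parameters and samples of the other states. The decisions made when $s_t=s$ then form an algorithm for the one-state problem. Thus the sum has average at least $\frac12\sum_s\gamma T_s\ge\gamma T/4$ under the prior. ∎

### E. Combining the Sources of Regret

*Lower bound in Theorem 1.* Put $\Gamma_s=\sum_bw_{b,s}^2$ and $p_s=\Gamma_s/\Gamma$. Let $D$ be the least dyadic number that is at least $\min\{C_\Theta,N^2+1\}$. Take $\eta\asymp1/L$ from Lemma 4. Fix a state $s$.

If some arm has $w_{b,s}^2>\Gamma_s/10$, then (4) and Proposition 1(a) give regret $c\sqrt{\Gamma_sT_s}$.

Otherwise, set

$$
n_b=\lfloor5T_sw_{b,s}^2/\Gamma_s\rfloor,\qquad v=c\eta\sqrt{\Gamma_s/(LT_s)} .
$$

For large $T$, we have $n_b\le T_s/2$ and $\sum_bn_b\ge4T_s$. Lemmas 4 and 5 supply an $(n_b,v,\eta v/2)$-pair for every arm. Proposition 1(b) gives regret $c\sqrt{\Gamma_sT_s}/L^{5/2}$.

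In both cases we may take $\gamma=c\sqrt{\Gamma/T}/L^{5/2}$. The means are bounded by $M=M_0/\sqrt T$, where $M_0$ depends only on the side information. Thus $\gamma/M$ does not depend on $T$, and Proposition 2 applies for large $T$. ∎

For the remaining theorems, we combine priors on two disjoint blocks of coordinates over which $h$ is additive. The first block has an $(n,g)$-opaque prior of constant value. The second independently has an $(n,v,\Delta)$-pair. Each sample comes from either block with probability $1/2$.

The result is a pair with gap $\Delta/2$, because its samples can be simulated from those of the second block. Its priors are $(n,g/2)$-opaque, because $\Lambda_\ell$ is the average of the nonnegative losses of the two blocks.

*Lower bound in Theorem 2.* Let $K=2\lfloor N/8\rfloor$ and $y_i=(e_{2i-1}-e_{2i})/2$. Use the dilates of $\{\pm y_i:i\le2K\}$ and uniform $p$. Dilation affects only constants. We have $h(\sum_iu_iy_i)=\frac12\sum_i|u_i|$. Divide the $y_i$ into two blocks of size $K$.

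On the first block, (2) holds with $g=\alpha/2\asymp\sqrt{N/n}$. On the second,

$$
r=\tfrac12,\qquad\phi(K)=w=\tfrac12\sqrt K,\qquad\phi(K/2)\le w/\sqrt2 .
$$

Thus (3) holds with $\eta=1/4$. For $n\ge CN\log N$, Lemma 5 gives a pair with gap $\Delta\asymp\sqrt{N/(n\log N)}$.

Choose $n=\lfloor T_s/(2B\sqrt{\log N})\rfloor$. Proposition 1(c) gives regret

$$
c\min\Big\{B\sqrt{Nn},\ T_s\sqrt{\frac N{n\log N}}\Big\}\asymp\frac{\sqrt{BNT_s}}{(\log N)^{1/4}} .
$$

Here $M/\gamma\le C\log N$, so Proposition 2 gives $c\sqrt{SBNT}/(\log N)^{1/4}$. Using only the first block with $n=T_s$, Propositions 1(a) and 2 give $c\sqrt{SNT}$. ∎

*Lower bound in Theorem 3.* Again take $p$ uniform. On coordinates $1,\dots,d$, run the sign experiment with $K=d/2$. Output $e_{2I-1}-\bar e$ or $e_{2I}-\bar e$ according to the sign. With $u=\alpha\varepsilon$, the mean is

$$
\frac\alpha d\sum_i\varepsilon_i(e_{2i-1}-e_{2i}).
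$$

On these coordinates, $h(x)\le q\|x\|_2$, with equality if all $|x_i|$ are equal. Hence (2) holds with $g=q\alpha/\sqrt d=q/(8\sqrt n)$. On coordinate $0$, Lemma 3(c) gives a pair with gap $1/(8\sqrt n)$.

With $n=\lfloor T_s/(2Bq)\rfloor$, Proposition 1(c) gives $c\sqrt{qBT_s}$. Using only the first block with $n=T_s$, Proposition 1(a) gives $cq\sqrt{T_s}$. In both cases $M/\gamma\le Cq$, and Proposition 2 completes the proof. ∎

## V. Proof of the Upper Bounds

### A. Regret of Algorithm 1

Generate the samples of each pair $(b,s)$ in advance, independently of the chain. Let $Y_{b,s}(n)$ be the error of $\hat\mu_{b,s}$ after $n$ samples, and put

$$
D_{b,s}=\sup_{n\ge0}\big(Y_{b,s}(n)-\beta_{b,s}(n)\big)_+ .
$$

Since $Y_{b,s}\le2r_{b,s}$, Lemma 1(c) gives $\mathbb ED_{b,s}\le C\lambda$.

Let $\delta_t=\|\hat P(s_{t-1},\cdot)-P(s_{t-1},\cdot)\|_1$, and let $b^*$ be the optimal arm for $s_{t-1}$. Each quantity $\langle a,\hat\mu_{b,s}\rangle+\beta_{b,s}$ has absolute value at most $3r$. The choice of $(b_t,a_t)$ therefore implies

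$$
v^*(s_{t-1})\le6r\delta_t+\sum_sP(s_{t-1},s)\big(\langle a_t,\hat\mu_{b_t,s}\rangle+\beta_{b_t,s}+D_{b^*,s}\big).
$$

The variables $D_{b,s}$ are independent of the chain, so

$$
R(T)\le C\lambda T+6r\,\mathbb E\sum_t\delta_t+\mathbb E\sum_t(Y_{b_t,s_t}+\beta_{b_t,s_t}).
$$

Each triple $(b,s,n)$ occurs at most once in the last sum. By the Cauchy–Schwarz inequality, the terms with $n=0$ total at most $3\sqrt{\Gamma T}$. For the other terms, use

$$
Y+\beta\le2\lambda+(Y-\lambda)_++(\beta-\lambda)_+ .
$$

Lemma 1(c) and $\sum_{n\ge1}(\beta_{b,s}(n)-\lambda)_+\le4w_{b,s}^2/\lambda$ bound their expected total by $2\lambda T+C\Gamma/\lambda\le C\sqrt{\Gamma T}$.

The basis vectors of $\mathbb R^S$ have width at most $\sqrt S$ in the $\ell_1$ norm. Apply Lemma 1(c) to each row of $P$, with threshold $S/\sqrt T$. The same argument gives $\mathbb E\sum_t\delta_t\le CS\sqrt T$. If $P$ is known, use $\hat P=P$. This completes the proof of Theorem 1. ∎

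### B. Regret of Algorithm 2

**Proposition 3.** *If $T\ge SBn_0w/\kappa$, then Algorithm 2 has regret at most $C\big(w\sqrt{ST}+\sqrt{w\kappa SBT}\big)$.*

Together with Lemma 2, this proves the upper bounds in Theorems 2 and 3, on taking $w=C\sqrt N$ and $w=Cq$, respectively.

*Proof.* For each copy $s$ and arm $b$, generate in advance an independent sequence of i.i.d. pairs consisting of the next state and the reward vector. The reward vectors have mean $\bar\mu_b(s)$. First pulls cost at most $2wSB$ in total. All sums over $k$ below are dyadic.

Fix a copy $s$. Write $v_b=h(\bar\mu_b(s))$ and $v^*=v^*(s)$. Let $Y_b(k)$ be the error of the sample mean, and put $Z_b(k)=(Y_b(k)-2w/\sqrt k)_+$.

Suppose that $b$ is played with count in $[k,2k)$. The current index $I^*$ of the optimal arm $b^*$ is at most $I_b(k)$, and the action loses at most $2Y_b(k)$. The regret of the round is therefore at most

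$$
(v^*-I^*)_++W_b(k)+\frac{4w}{\sqrt k},\qquad W_b(k)=I_b(k)-v_b+2Z_b(k). \tag{8}
$$

*Underestimating the optimal arm.* Put $X_k=(v^*-I_{b^*}(k))_+$. For $k<n_*$, we have $h(\hat\mu_k)\ge\langle a^*,\hat\mu_k\rangle$, where $a^*$ is an optimal action. The right side has mean $v^*$ and fourth central moment at most $C\kappa^4/k^2$. Since $(x-y)_+\le x^4/y^3$ for $y>0$, we get $\mathbb EX_k\le C\lambda(k/n_*)^{1/4}$. For $k\ge n_*$, we have $\mathbb EX_k\le2\lambda(n_*/k)^{1/8}$. Thus $\sum_k\mathbb EX_k\le C\lambda$.

The number of rounds of copy $s$ may be correlated with $X_k$. Let $G_s$ be the expected number of visits to $s$ at times $0,\dots,T-1$ when the chain starts at $s$. Let $H_s$ be the first time at which the chain is at $s$.

Once the first $k$ samples of $b^*$ have been seen, the conditional expected number of remaining rounds of copy $s$ is at most $G_s$. These samples are seen only if $H_s<T$, an event independent of the sequences of copy $s$. The first term of (8) therefore contributes at most

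$$
C\lambda\sum_s\mathbb P(H_s<T)\,G_s\le2C\lambda T .
$$

The last inequality holds because $\mathbb P(H_s<T)G_s$ is at most the expected number of visits to $s$ before time $2T$.

*Overestimating the played arm.* Each $W_b(k)$ is charged at most $k$ times. The second term of (8) thus contributes at most

$$
\lambda T+\sum_{s,b,k}k\,\mathbb E(W_b(k)-\lambda)_+ .
$$

For $k<n_*$, the expectation is at most $Cw/\sqrt k+\lambda(n_*/k)^{3/4}$. For $k\ge n_*$, the value accuracy and Lemma 1(b) bound it by $C\kappa^4/(k^2\lambda^3)$. Since $\lambda n_*\le w\sqrt{n_*}$, the total is at most $\lambda T+CSBw\sqrt{n_*}$.

*Learning the actions.* For dyadic $k\ge n_*$, let $E_{b,k}$ be the event that $I_b(2j)\le I_b(j)$ for some dyadic $j\ge k$. From $j$ to $2j$, the bonus increases by $c\lambda(n_*/j)^{1/8}$. The difference $\hat v_{2j}-\hat v_j$ has $L^4$ norm at most $2\lambda(n_*/j)^{1/2}$. Markov's inequality and a union bound give

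$$
\mathbb P(E_{b,k})\le C(n_*/k)^{3/2}.
$$

If $b$ is played with count in $[k,2k)$ and $E_{b,k}$ fails, then $b$ is played in every later round of that copy. This can happen for only one arm per copy. If the copy runs for $t_s$ rounds, that arm contributes at most $Cw\sqrt{t_s}$ to the third term of (8). These contributions sum to at most $Cw\sqrt{ST}$. The remaining contributions have expectation at most

$$
CSBw\Big(\sum_{k<n_*}\sqrt k+\sum_{k\ge n_*}\sqrt k\,(n_*/k)^{3/2}\Big)\le CSBw\sqrt{n_*}.
$$

Altogether, $R(T)\le C(\kappa T/\sqrt{n_*}+SBw\sqrt{n_*}+w\sqrt{ST})$. Substituting $n_*\asymp\kappa T/(wSB)$ finishes the proof. ∎

## VI. Extensions and Further Discussion

### A. Approximately Symmetric Supports

Suppose that every support $\Theta\neq\{0\}$ satisfies $-\Theta\subseteq\chi\operatorname{conv}\Theta$ for some $\chi\ge1$. Each vector $\pm x/\chi$, with $x\in\Theta$, is then the mean of a distribution on $\Theta$. Apply the one-state constructions to these vectors, and replace each output by a draw from its distribution. A decision maker could simulate this replacement. The lower bound of Theorem 1 therefore holds with an additional factor $1/\chi$.

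### B. Polytopes

The action set of Setup 2 is not a polytope. For a given $T$, choose a polytope between $(1-1/T)\mathcal A$ and $\mathcal A$. After state recovery, the feedback does not depend on the action, so this substitution changes $R^*(T)$ by $O(1)$. The rate in Theorem 3 thus also occurs within the polytope model of [1].

### C. Remaining Gaps

We do not determine the best exponent of $L$ in Theorem 1. Theorems 1 and 2 place it between $1/4$ and $5/2$. We also leave open a formula for arbitrary asymmetric supports. Theorem 3 shows that such a formula cannot depend on the widths alone.

## VII. Conclusion

For symmetric supports, every arm in every state contributes its squared width to the worst-case regret, up to logarithmic factors. Fast estimation of values improves on this by exactly $(\log N)^{1/4}$ on the cube with many arms. For asymmetric supports, the improvement can be a power of the dimension.

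## Appendix A: Proof of Lemma 1

For (a), condition on the $|\xi_i|$ and use the definition of $w$, followed by Jensen's inequality. The variance bound follows from the Efron–Stein inequality, since $h(Z)$ is $r$-Lipschitz in each $\xi_i$.

For (b), symmetrization gives $\mathbb EY_n\le2w/\sqrt n$. Replacing one sample changes $Y_n$ by at most $2r/n$. McDiarmid's inequality gives the claim.

For (c), part (b) and $(x-y)_+\le x^4/y^3$ give

$$
\mathbb E(Y_n-\lambda)_+\le C\lambda\min\{(n_*/n)^{1/2},(n_*/n)^2\}.
$$

These terms sum to at most $C\lambda n_*$.

Next, $nY_n$ is a submartingale. By Doob's inequality, $M_k=\max_{k\le n<2k}Y_n$ satisfies $\mathbb EM_k^4\le Cw^4/k^2$. A dyadic block with $k\ge n_*$ contributes at most $\mathbb EM_k\le C\lambda(n_*/k)^{1/2}$ to the expected supremum. A block with $k<n_*$ contributes at most

$$
\frac{\mathbb EM_k^4}{\lambda^3(n_*/2k)^{9/4}}\le C\lambda(k/n_*)^{1/4}.
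$$

Both series are geometric. ∎

## Appendix B: Proof of Lemma 2 for Setup 1

Here $h(\mu)=\frac12\sum_i\mu_i+\frac12\|\mu\|_1$. A sample mean estimates the first term with $L^4$ error $C/\sqrt n$. We estimate $\|\mu\|_1$ from $3n$ samples of a vector $X$, where $n\ge CN\ell^3$ and $\ell=\log N$.

Divide the first $2n$ samples into pairs $(X,X')$. Let $\hat\sigma_i^2$ be the average of $(X_i-X_i')^2/2$, which estimates $\sigma_i^2=\operatorname{Var}X_i$. Put $\tau_i^2=\hat\sigma_i^2+1/N$, so that $\sum_i\tau_i^2\le3$. By Bernstein's inequality, the event

$$
|\hat\sigma_i^2-\sigma_i^2|\le\frac{\sigma_i^2+1/N}{2\ell}\quad\text{for all }i \tag{9}
$$

fails with probability at most $2Ne^{-cn/(N\ell^2)}\le(N/(n\ell))^2$. We will clip the estimate to $[0,1]$, so this failure contributes an acceptable amount to the fourth moment.

Condition on the first $2n$ samples and assume (9). Then $|\hat\sigma_i^2-\sigma_i^2|\le\tau_i^2/\ell$ and $\sigma_i^2\le2\tau_i^2$. Define

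$$
W_i=\frac{\sqrt{n\ell/2}}{\tau_i},\qquad
f_i(x)=\frac2\pi\int_0^{W_i}\frac{1-e^{\omega^2\hat\sigma_i^2/(2n)}\cos\omega x}{\omega^2}\,d\omega .
$$

The estimate is $\sum_if_i(\bar X_i)$, clipped to $[0,1]$, where $\bar X$ is the mean of the last $n$ samples.

*Bias.* The characteristic function $\psi_i$ of $X_i-\mu_i$ satisfies $|\log\psi_i(t)+\sigma_i^2t^2/2|\le\sigma_i^2|t|^3$ for $|t|\le1/2$. Also, $\ell W_i/n\le\sqrt{N\ell^3/(2n)}\le1/2$. For $0\le\omega\le W_i$, it follows that $e^{\omega^2\hat\sigma_i^2/(2n)}\psi_i(\omega/n)^n=e^\zeta$, where

$$
|\zeta|\le\frac{\omega^2\tau_i^2}{2n\ell}+\frac{2\tau_i^2\omega^3}{n^2}\le\frac{\omega^2}{W_i^2}.
$$

Now use $|e^\zeta-1|\le2|\zeta|$ and the identity $|x|=\frac2\pi\int_0^\infty(1-\cos\omega x)\,\omega^{-2}d\omega$. They give $|\mathbb Ef_i(\bar X_i)-|\mu_i||\le3/W_i$. Since $\sum_i\tau_i\le\sqrt{3N}$, the total bias is at most $C\sqrt{N/(n\ell)}$.

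*Fluctuation.* The exponent in $f_i$ is at most $\ell/4$, and $|\int_0^W\omega^{-1}\sin(\omega x)\,d\omega|\le2$. Therefore

$$
|f_i'(x)|\le\frac2\pi\Big(2+\int_0^{W_i}\frac{e^{\omega^2\hat\sigma_i^2/(2n)}-1}\omega\,d\omega\Big)\le2N^{1/4}.
$$

Replacing one sample changes $\sum_if_i(\bar X_i)$ by at most $4N^{1/4}/n$. By McDiarmid's inequality, its centered $L^4$ norm is at most $CN^{1/4}/\sqrt n\le C\sqrt{N/(n\ell)}$. No independence between coordinates is needed. ∎

## Appendix C: Proof of Lemma 2 for Setup 2

Coordinate $0$ contributes $|\mu_0|$ to the value, and a sample mean estimates it with $L^4$ error $C/\sqrt n$. Let $X\in\mathbb R^d$ consist of the other coordinates, and let $x=\mathbb EX$. We have $\|X\|_1\le2$, $\|X\|_2\le1$ and $-1/d\le X_i\le1$. Hence

$$
\mathbb EX_i^2\le\mathbb E|X_i|\le|x_i|+2/d. \tag{10}
$$

Put $H_t(y)=\max_{|a|\le1}(ay-ta^2/2)$. This function equals $y^2/(2t)$ for $|y|\le t$, and $|y|-t/2$ otherwise. Lagrange duality gives

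$$
h(x)=\inf_{t>0}\Big\{\frac{q^2t}2+\sum_iH_t(x_i)\Big\}.
$$

We use three independent sample means $\hat x^{(j)}=x+z^{(j)}$, each based on $n\ge d^2$ samples. Set $\tau=1/(q^2\sqrt n)\le1/(4d)$.

*Step 1: separating large and small coordinates.* Let $J=\{i:|\hat x_i^{(1)}|>2\tau\}$. Call $J$ *good* if $|x_i|\ge\tau$ on $J$ and $|x_i|\le4\tau$ outside $J$. A violation at $i$ requires $|z_i^{(1)}|\ge\max\{\tau,|x_i|/2\}$. By (10) and Bernstein's inequality, $J$ fails to be good with probability at most $2de^{-cnd\tau^2}=2de^{-cq^2}$.

Until Step 4, condition on a good $J$. For $y\in\mathbb R^J$ and $\rho\ge0$, define

$$
\begin{aligned}
\Phi(y,\rho)&=\max\{\langle a,y\rangle+a'\rho:\ a\in[-1,1]^J,\ \|a\|_2^2+a'^2\le q^2\}\\
&=\inf_{t>0}\Big\{\frac{q^2t}2+\sum_{i\in J}H_t(y_i)+\frac{\rho^2}{2t}\Big\}.
\end{aligned} \tag{11}
$$

This function is convex, $1$-Lipschitz in $y$ for the $\ell_1$ norm, and $q$-Lipschitz in $\rho$.

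Take $\rho=\|x_{J^c}\|_2$. The inequality $H_t(y)\le y^2/(2t)$, and the replacement of $t$ by $t+4\tau$, give

$$
h(x)\le\Phi(x_J,\rho)\le h(x)+2q^2\tau=h(x)+2/\sqrt n .
$$

Our preliminary estimate is $\Phi(\hat x_J^{(2)},\hat\rho)$, where $\hat\rho=\langle\hat x^{(2)}_{J^c},\hat x^{(3)}_{J^c}\rangle_+^{1/2}$.

*Step 2: the small coordinates.* In this step, restrict all vectors to $J^c$. For a unit vector $y$, the Cauchy–Schwarz inequality and (10) give

$$
\mathbb E\langle y,X\rangle^2\le2\sum_iy_i^2\,\mathbb E|X_i|\le6/d .
$$

Consequently, $\mathbb E\langle y,z^{(j)}\rangle^4$ for $j=2,3$ and $\mathbb E\langle z^{(2)},z^{(3)}\rangle^2$ are all at most $C/(dn^2)$. Moreover,

$$
|\hat\rho-\rho|\le|\langle x/\rho,z^{(2)}+z^{(3)}\rangle|+|\langle z^{(2)},z^{(3)}\rangle|^{1/2},
$$

where the first term is omitted if $\rho=0$. Replacing $\rho$ by $\hat\rho$ in $\Phi$ thus causes an $L^4$ error of at most $Cqd^{-1/4}/\sqrt n\le C/\sqrt n$.

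*Step 3: the large coordinates.* By McDiarmid's inequality, $\Phi(\hat x^{(2)}_J,\rho)$ has centered $L^4$ norm at most $C/\sqrt n$. By convexity, its mean is at least $\Phi(x_J,\rho)$. It remains to bound the mean from above.

The expression in braces in (11) is convex in $t$. For $y=x_J$, let $t_*\ge0$ be its minimizer, where $t_*=0$ is understood as a limit, and take $t=t_*+\tau$. This increases the expression by at most $q^2\tau/2\le1/\sqrt n$. Its derivative at $t$ is nonnegative, so

$$
|J|\frac{\tau^2}{t^2}\le\sum_{i\in J}\min\{1,x_i^2/t^2\}\le q^2 .
$$

Combining this with $|J|\le d$ gives $|J|\le\sqrt d\,qt/\tau$.

For all real $y,z$, we have

$$
H_t(y+z)-H_t(y)-H_t'(y)z\le\frac{4z^2}{\max\{|y|,t\}} .
$$

Indeed, if $|y|\le2t$, the left side is at most $z^2/(2t)$. If $|y|>2t$, it vanishes for $|z|\le|y|/2$ and is always at most $2|z|$. Using (10), we obtain

$$
\sum_{i\in J}\big(\mathbb EH_t(\hat x_i^{(2)})-H_t(x_i)\big)\le\frac{4d}n+\frac{8|J|}{dnt}\le\frac{12}{\sqrt n}.
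$$

Thus, given a good $J$, the preliminary estimate has $L^4$ error at most $C/\sqrt n$.

*Step 4: removing the conditioning.* Project the preliminary estimate onto the interval with center $h(\hat x^{(1)})$ and half-length $2q/\sqrt n$. The support of $X$ has width at most $q$ and radius at most $2$. By Lemma 1(b), the distance $Z$ from $h(x)$ to this interval has $L^4$ norm at most $C/\sqrt n$.

The final error is at most $Z$ plus the smaller of the preliminary error and $4q/\sqrt n$. The event that $J$ is not good therefore adds at most $Cq^4de^{-cq^2}/n^2\le C/n^2$ to its fourth moment. ∎

## References

[1] M. Yemini, A. Leshem and A. Somekh-Baruch, "The restless hidden Markov bandit with linear rewards and side information," arXiv:1910.10271.

[2] R. Ortner, D. Ryabko, P. Auer and R. Munos, "Regret bounds for restless Markov bandits," arXiv:1209.2693.

[3] X. Zhou, Y. Xiong, N. Chen and X. Gao, "Regime switching bandits," arXiv:2001.09390.

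[4] H. Chen, Y. He and C. Zhang, "On interpolating experts and multi-armed bandits," arXiv:2307.07264.

[5] A. Agarwal, J. C. Duchi, P. L. Bartlett and C. Levrard, "Oracle inequalities for computationally budgeted model selection," in *COLT*, 2011.

[6] A. Cutkosky, A. Das and M. Purohit, "Upper confidence bounds for combining stochastic bandits," arXiv:2012.13115.

[7] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *COLT*, 2009.

[8] E. Even-Dar, S. Mannor and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, 2006.

[9] W. Kong, G. Valiant and E. Brunskill, "Sublinear optimal policy value estimation in contextual bandits," arXiv:1912.06111.

[10] J. N. Lee, W. Kong, A. Pacchiano, V. Muthukumar and E. Brunskill, "Estimating optimal policy value in general linear contextual bandits," arXiv:2302.09451.

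[11] D. J. Foster, A. Krishnamurthy and H. Luo, "Model selection for contextual bandits," arXiv:1906.00531.

[12] O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, 1999.

[13] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, 2011.

[14] G. Valiant and P. Valiant, "The power of linear estimators," in *FOCS*, 2011.

[15] J. Jiao, Y. Han and T. Weissman, "Minimax estimation of the $L_1$ distance," *IEEE Trans. Inf. Theory*, 2018.

[16] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[17] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
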